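# The Admissible Weights of ℓ₁- and ℓ₂-Norm Joint Regularization for Uniform Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

Sparse signals can be reconstructed by minimizing $\lambda\|x\|_1-\tau\|x\|_2$, and the weight $\alpha=\tau/\lambda$ is usually taken in $[0,1]$. We study how far this scheme can be improved by the choice of weight. Our results concern the recovery of all real $K$-sparse signals as unique global minimizers, with $K\ge5$. One weight dominates another if it succeeds on every matrix on which the other succeeds. Firstly, we give an explicit necessary and sufficient null space condition for $0\le\alpha\le2$. We deduce that a weight dominates $\ell_1$ minimization exactly when $\alpha\le\alpha_K=(2+2\sqrt{1-1/K})^{1/2}$. Secondly, we prove that the weights dominated by no other weight are exactly those in $[1,\alpha_K)$. For any subinterval of this range, we construct a matrix on which some weight succeeds and all successful weights lie in that subinterval. Finally, we show that a weight can succeed where $\alpha=1$ fails only if the restricted condition number is at least of order $\sqrt K$, and that this order is attained.

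## 1. Introduction

In compressive sensing, a signal $x\in\mathbb R^N$ with at most $K$ nonzero entries is to be estimated from $y=Ax+e$, where $A\in\mathbb R^{M\times N}$ and $e$ is noise. For $e=0$, Liu, Chen, Zhou, and Li [1] minimize $\lambda\|x\|_1-\tau\|x\|_2$ over the feasible set. With $\alpha=\tau/\lambda\ge0$, their problem is

$$P_\alpha:\quad \min_x\ f_\alpha(x)=\|x\|_1-\alpha\|x\|_2\quad\text{s.t.}\quad Ax=y. \tag{1}$$

Their analysis allows weights larger than one. Their coherence and restricted isometry conditions become stricter as $\alpha$ grows, and they regard the stricter sparsity requirement as the price of the model. Their iteration performs poorly for $\lambda/\tau\le1$, so they adopt $\lambda/\tau=10$. The related work falls into three groups.

*(i) Sufficient Conditions.* The penalty $f_1$ was studied in [2, 3]. Coherence and restricted isometry guarantees appear in [3–5] for $\alpha=1$ and in [6] for $0<\alpha\le1$.

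*(ii) Null Space Conditions.* The closest result is due to Tran and Webster [7]. They show that the null space property of $\ell_1$ minimization suffices for symmetric, nonnegative penalties that are concave on the positive orthant and satisfy a mild strictness condition. This covers $\alpha\le1$. Their proof uses that the penalty increases with each $|x_i|$, which is false for $\alpha>1$. Bi and Tang [8] give necessary and sufficient conditions for $\alpha=1$, and we claim no novelty for that case of our criterion.

*(iii) Choice of the Parameter.* Lou, Osher, and Xin [9] proposed $\alpha>1$ for ill-conditioned matrices on numerical grounds. Lou and Yan [10] computed the proximal operator for all $\alpha\ge0$. For $\ell_p$ minimization with $p\le1$, Gribonval and Nielsen [11] proved that decreasing $p$ never destroys uniform recovery. We know of no corresponding comparison of the weights in (1).

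Motivated by the free ratio in [1], we compare these weights over all matrices, for $K\ge5$. The conclusion of [7] turns out to hold up to

$$\alpha_K=\sqrt{2+2\sqrt{1-1/K}}=2-\frac1{4K}+O(K^{-2}), \tag{2}$$

and for no larger weight. Unlike the exponents in [11], the weights are not totally ordered. Those in $[1,\alpha_K)$ are pairwise incomparable, and every other weight is strictly dominated by $\alpha=1$. Thus every undominated ratio has $\lambda/\tau\le1$. This does not conflict with the experiments in [1], which test a particular iteration on random signals.

Section 2 gives the null space criterion. Section 3 compares the weights and treats noise. Section 4 constructs the extremal matrices, Section 5 studies conditioning, and Section 6 concludes. The sufficiency of the criterion is proved in the Appendix.

## 2. The Sparse Signal Recovery Model

### 2.1. Problem Reformulation

Throughout, $N>K\ge5$. We write $s_+=\max\{s,0\}$, and $\mathbf 1_n$ is the vector of $n$ ones. Put $\gamma=\sqrt K-\sqrt{K-1}$. Then

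$$\gamma<\tfrac14,\qquad 2\gamma^2<\tfrac1K,\qquad 2\gamma\sqrt{K-1}+\gamma^2=1,\qquad \alpha_K=\frac2{\sqrt{1+\gamma^2}}\ge2-\gamma^2. \tag{3}$$

**Definition 1.** Let $W(A)$ be the set of $\alpha\ge0$ for which every $K$-sparse $x$ is the unique global minimizer of $P_\alpha$ with $y=Ax$. A weight $\beta$ *dominates* $\alpha$ if $\alpha\in W(A)$ implies $\beta\in W(A)$ for all matrices $A$ of all sizes. Let $\mathcal D(\alpha)$ be the set of weights that dominate $\alpha$. We call $\alpha$ *admissible* if $\mathcal D(\alpha)=\{\alpha\}$.

Call a vector $v\ne0$ *$\alpha$-safe* if $f_\alpha(x+v)>f_\alpha(x)$ for every $K$-sparse $x$. Then $\alpha\in W(A)$ exactly when all nonzero null vectors of $A$ are $\alpha$-safe. The defining inequality is affine in $\alpha$, so the weights for which $v$ is safe form an interval. Hence $W(A)$ and $\mathcal D(\alpha)$ are intervals too.

Safety is invariant under nonzero scaling, permutations, and sign changes. As in [12], we use matrices $A_v$ whose rows form an orthonormal basis of $v^\perp$. The set $W(A_v)$ consists of the weights for which $v$ is safe. Thus $\beta$ dominates $\alpha$ exactly when every $\alpha$-safe vector is $\beta$-safe.

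We need two elementary estimates. When one $|x_i|$ grows by $s$, the norm $\|x\|_2$ grows by an amount between $0$ and $s$. Hence

$$|f_\alpha(x)-f_\alpha(x')|\le\max\{1,\alpha-1\}\,\|x-x'\|_1. \tag{4}$$

If $x$ is $K$-sparse and $v,w$ have disjoint supports, then $x+v$ has at most $K$ nonzero entries on the support of $w$. Hence

$$f_\alpha(x+v+w)\ge f_\alpha(x+v)+\|w\|_1-(2\sqrt K+\alpha)\|w\|_2. \tag{5}$$

### 2.2. Null Space Analysis

Arrange $v\neq0$ so that $v_1\ge\dots\ge v_N\ge0$. Write $v=a+b$, where the *head* $a$ keeps the first $K$ entries and the *tail* $b$ keeps the rest. Define

$$c=v_K,\qquad D=\|a\|_1-\|b\|_1,\qquad H=\|a\|_2,\qquad B=\|b\|_2,\qquad g=H-B,$$

and, for $j\le K$,

$$H_j=\sqrt{H^2-v_j^2},\qquad t_j=B-H_j.$$

The classical null space property says that $D<0$ for every nonzero null vector [13, Chapter 4].

**Theorem 2.** *Let $K\ge5$ and $0\le\alpha\le2$. A vector $v\ne0$ is $\alpha$-safe if and only if*

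- (C1) $D<\alpha g$;
- (C2) $D\le\min\{\alpha,2-\alpha\}\,c$;
- (C3) $D+\alpha\sqrt{v_j^2+t_j^2}<2v_j$ *for every $j\le K$ with $t_j>0$.*

*These conditions remain necessary for $\alpha>2$.*

*Proof.* The signal $x=-a$ gives (C1).

Let $e_j$ be the $j$th coordinate vector and take $x=-a+se_K$. The difference $f_\alpha(x+v)-f_\alpha(x)$ tends to $\alpha c-D$ as $s\to-\infty$, and to $(2-\alpha)c-D$ as $s\to+\infty$. This gives (C2).

If $t_j>0$, replace the $j$th entry of $-a$ by $s=v_jH_j/t_j$ to obtain $x$. The plane vector $(H_j,s)$ is a nonnegative multiple of $(t_j,v_j)$, and their sum is $(B,s+v_j)$. Therefore
$$\|x+v\|_2-\|x\|_2=\sqrt{v_j^2+t_j^2},\qquad \|x+v\|_1-\|x\|_1=2v_j-D.$$
This gives (C3). Sufficiency is proved in the Appendix. □

Condition (C2) forces $c>0$, since $c=0$ would give $D=\|v\|_1>0$.

The tail entries are at most $c$ and the head entries are at least $c$. Hence

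$$B^2\le c(\|a\|_1-D)\le\min\{H^2-cD,\ H_j^2+c(v_j-D)\}. \tag{6}$$

Take $s=v_j+(-D)_+\ge c$. Since $H_j\ge c\sqrt{K-1}$, (3) and (6) give $(H_j+\gamma s)^2\ge H_j^2+cs\ge B^2$. Thus

$$t_j\le\gamma\,\bigl(v_j+(-D)_+\bigr). \tag{7}$$

**Corollary 3.** *If $D<0$, then $v$ is $\alpha$-safe for all $0\le\alpha\le\alpha_K$.*

*Proof.* By (6), $-g\le c|D|/(2H)\le|D|/(2\sqrt K)$, which gives (C1). Condition (C2) is immediate. If $t_j>0$, then (7) and the triangle inequality give
$$\alpha\sqrt{v_j^2+t_j^2}\le\alpha\sqrt{1+\gamma^2}\,v_j+\alpha\gamma|D|<2v_j+|D|.\qquad\square$$

In particular, for $\tau/\lambda\le\alpha_K$, the conditions in [1] can be replaced by any condition for uniform $\ell_1$ recovery. Examples are $K<(1+1/\mu)/2$ for unit columns of coherence $\mu$ [13, Chapter 5], and the restricted isometry condition $\delta_{2K}<1/\sqrt2$ [14].

## 3. Signal Recovery with Different Weights

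### 3.1. Noise-Free Signal Recovery

The function
$$\phi(l)=(2-\gamma l)^2+l^2=\alpha_K^2+(1+\gamma^2)(l-1/\sqrt K)^2$$
decreases strictly from $4$ to $\alpha_K^2$ on $[0,1/\sqrt K]$. For $\alpha_K\le\alpha<2$, the solution of $\phi(L)=\alpha^2$ in this interval is

$$L(\alpha)=\frac1{\sqrt K}-\frac{\alpha_K}2\sqrt{\alpha^2-\alpha_K^2}>0. \tag{8}$$

**Theorem 4.** *For $K\ge5$, the dominating weights are as follows.*

| Weight | $\mathcal D(\alpha)$ |
|---|---|
| $\alpha=0$ | $[0,\alpha_K]$ |
| $2\gamma^2\le\alpha<1$ | $[\alpha,\,2-\alpha]$ |
| $1\le\alpha<\alpha_K$ | $\{\alpha\}$ |
| $\alpha_K\le\alpha<2$ | $[L(\alpha),\,\alpha]$ |
| $\alpha=2$ | $(0,2]$ |
| $\alpha>2$ | $[0,\alpha]$ |

*In the remaining range $0<\alpha<2\gamma^2$,*

$$[\alpha,\,2-2\gamma^2]\subseteq\mathcal D(\alpha)\subseteq[\alpha,\,\min\{2-\alpha,\alpha_K\}]. \tag{9}$$

*Consequently, the admissible weights are exactly those in $[1,\alpha_K)$. Every other weight is dominated by $1$ and does not dominate $1$.*

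*Proof.* We show here that the listed weights dominate $\alpha$. Section 4.2 proves the reverse inclusions. The last two assertions then follow from the table and (9).

Let $v$ be $\alpha$-safe. If $D<0$, Corollary 3 and the interval property show that $v$ is safe throughout $[0,\max\{\alpha,\alpha_K\}]$. This contains all the required weights. We may therefore assume $D\ge0$. Then (C1) and (C2) give $0<\alpha\le2$ and $g>0$.

*Case $0<\alpha\le1$.* Put $\alpha'=\max\{\alpha,2\gamma^2\}$ and $\beta=2-\alpha'$. It suffices to show that $v$ is $\beta$-safe. Conditions (C1) and (C2) carry over because $\beta\ge\alpha'\ge\alpha$. If $t_j>0$, then
$$g<H-H_j=\frac{v_j^2}{H+H_j}\le\frac{\gamma v_j^2}{c}.$$
Hence
$$D\le\alpha\min\{c,g\}\le\alpha\sqrt{cg}\le\alpha\sqrt\gamma\,v_j<\alpha'v_j/2.$$
By (7), $\sqrt{v_j^2+t_j^2}\le(1+\gamma^2/2)v_j$. Therefore
$$D+\beta\sqrt{v_j^2+t_j^2}<(2-\alpha'/2+\gamma^2)v_j\le2v_j,$$
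which is (C3).

*Case $1<\alpha<\alpha_K$.* There is nothing to prove.

*Case $\alpha_K\le\alpha<2$.* We show that $v$ is $L$-safe, where $L=L(\alpha)<1$. Condition (C3) survives a decrease of the weight. Since $\alpha\ge2-\gamma L$, we have $D\le(2-\alpha)c\le Lc$, which is (C2).

For (C1), use (C2) and (C3) at the weight $\alpha$, followed by the Cauchy–Schwarz inequality with $\phi(L)=\alpha^2$:
$$2v_1-D\ \ge\ \alpha\sqrt{v_1^2+(t_1)_+^2}\ \ge\ (2-\gamma L)v_1+L\,(t_1)_+.$$
The first inequality is strict if $t_1>0$, and the second is strict otherwise. Thus $D<L(\gamma v_1-t_1)$. Since $v_1$ is the largest entry, $H-H_1=v_1^2/(H+H_1)\ge\gamma v_1$. Hence $D<L(H-H_1-t_1)=Lg$.

*Case $\alpha=2$.* Here (C2) gives $D=0$. Conditions (C1)–(C3) then hold for every weight in $(0,2]$. □

### 3.2. Noisy Signal Recovery

For $\|e\|_2\le\epsilon$, consider

$$P_{\alpha,\epsilon}:\quad\min_x f_\alpha(x)\quad\text{s.t.}\quad\|y-Ax\|_2\le\epsilon. \tag{10}$$

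Let $\sigma(x)_1$ be the $\ell_1$ distance from $x$ to the set of $K$-sparse vectors. We use the robust null space property of [13, Chapter 4]: for some $0<\rho<1$ and $\chi>0$,

$$\|h_\Lambda\|_1\le\rho\|h_{\Lambda^c}\|_1+\chi\|Ah\|_2\qquad\text{for all }h\text{ and all }|\Lambda|\le K. \tag{11}$$

**Theorem 5.** *Let $K\ge5$ and $0\le\alpha\le\alpha_K$, and let $A$ satisfy (11). For every $x\in\mathbb R^N$ and $y=Ax+e$ with $\|e\|_2\le\epsilon$, problem (10) has a minimizer. Every minimizer $\hat x$ satisfies*

$$\|\hat x-x\|_1\le\Gamma\,\frac{2(1+\rho)}{1-\rho}\,\sigma(x)_1+\frac{4\chi}{1-\rho}\,\epsilon,\qquad \Gamma=\Bigl(1-\frac\alpha{\sqrt{K+1}}\Bigr)^{-1}. \tag{12}$$

*For $\alpha>0$, the statement becomes false if $\Gamma$ is replaced by $1+\alpha/(4\sqrt{K+1})$.*

*Proof.* By Corollary 3 applied to the zero signal, $f_\alpha>0$ on nonzero null vectors. If feasible points tend to infinity, their directions accumulate only at null vectors. Thus $f_\alpha$ is coercive on the feasible set, and a minimizer exists.

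Let $h=\hat x-x$. Let $x'$ be a best $K$-term approximation of $x$, supported in a set $S$ of size $K$. By (4) and $f_\alpha(\hat x)\le f_\alpha(x)$,
$$f_\alpha(x'+h)-f_\alpha(x')\le2\sigma(x)_1.$$

Suppose $D(h)<0$. Starting from $v=h$, continuously shrink a nonzero entry of least modulus outside $S$, and repeat until $D(v)=0$. While $D(v)<0$, the vector $v$ has at least $2K+1$ nonzero entries, so at least $K+1$ lie outside $S$. The entry being shrunk can therefore be counted in the tail, and its modulus is at most $\|x'+v\|_2/\sqrt{K+1}$.

It follows that $D(v)$ increases at unit rate while $f_\alpha(x'+v)$ decreases at rate at least $1/\Gamma$. By Corollary 3, $f_\alpha(x'+v)$ never falls below $f_\alpha(x')$. We conclude that
$$-D(h)\le2\Gamma\sigma(x)_1,$$
which is trivial if $D(h)\ge0$.

Let $\Lambda$ index the $K$ largest entries of $h$ in modulus. Since $\|Ah\|_2\le2\epsilon$, (11) now gives
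$$(1-\rho)\|h_{\Lambda^c}\|_1\le2\Gamma\sigma(x)_1+2\chi\epsilon,\qquad \|h\|_1\le(1+\rho)\|h_{\Lambda^c}\|_1+2\chi\epsilon.$$
These imply (12).

For the lower bound, put $\theta=1-\alpha/(2\sqrt{K+1})$ and $\epsilon=0$, and take
$$v=(\mathbf 1_{2K+1},\tfrac\theta n\mathbf 1_n),\qquad x=-(\mathbf 1_K,\mathbf 0_{K+1},\tfrac\theta n\mathbf 1_n).$$
Splitting any vector into its components along $v$ and $v^\perp$ shows that $A_v$ satisfies (11) with $\rho=K/(K+1+\theta)$ and $\chi=\sqrt N$. As $n\to\infty$,
$$f_\alpha(x)-f_\alpha(x+v)\to\theta-1+\alpha(\sqrt{K+1}-\sqrt K)>0.$$
The function $s\mapsto f_\alpha(x+sv)$ is concave on $[0,1]$. For $s<0$ it is at least $f_\alpha(x)+|s|f_\alpha(v)>f_\alpha(x)$. For large $n$, every minimizer therefore has $s\ge1$. Since $\sigma(x)_1=\theta$, its error is at least
$$\|v\|_1=\frac{1+\theta}{2\theta}\cdot\frac{2(1+\rho)}{1-\rho}\,\sigma(x)_1.$$
Finally, $(1+\theta)/(2\theta)>1+\alpha/(4\sqrt{K+1})$. □

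The standard $\ell_1$ bound is (12) with $\Gamma=1$ [13, Theorem 4.19]. Thus the noise term is unchanged up to $\alpha_K$. For compressible signals, a worst-case loss by a factor $1+\Theta(\alpha/\sqrt K)$ is unavoidable.

## 4. Realization of Prescribed Weights

### 4.1. The Construction

**Theorem 6.** *Let $K\ge5$, $N\ge5K$, and $0\le l<u$. Assume either that $l+u=2$, or that $l+u>2$ and $u<\alpha_K$. There is a matrix $A\in\mathbb R^{M\times N}$ with $M\le CK\log(N/K)$, where $C$ is an absolute constant, such that*
$$(l,u)\subseteq W(A)\subseteq(l,u].$$
*If $l+u=2$, we can take $W(A)=(l,u]$.*

*Proof.* Let $0<g\le1$ and $0\le d\le\min\{1,2g\}$. In $\mathbb R^{4K}$, join $(\mathbf 1_{K-1},1-d,0,\dots,0)$ by a segment to the constant vector with sum $K-d$. The first endpoint has Euclidean norm
$$\sqrt{K-2d+d^2}\ge\sqrt K-d/2\ge\sqrt K-g.$$
The second has norm at most $\sqrt K/2\le\sqrt K-g$. So some point $b$ of the segment has norm $\sqrt K-g$.

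The vector $v=(\mathbf 1_K,b)$ has $c=1$, $D=d$, $H-B=g$, and $t_j=\gamma-g$. By Theorem 2, it is safe exactly on the interval with endpoints

$$\frac dg\qquad\text{and}\qquad U=\frac{2-d}{\sqrt{1+(\gamma-g)_+^2}}, \tag{13}$$

provided $d/g<U$. The left endpoint is excluded. The right endpoint is included exactly when $g\ge\gamma$. Appending zeros to $v$ does not change this interval.

Set $d=lg$. If $l+u=2$, take $g=1$. Otherwise let $g$ vary over $(0,1/\max\{1,l\}]$. As $g\to0$, we have $U\to\alpha_K>u$. At the other end, $g>1/2>\gamma$ and $U=\max\{2-l,1\}<u$. Hence some $g$ gives $U=u$.

To reach dimension $N$, we use the Kashin–Garnaev–Gluskin theorem ([15]; see [13, Chapter 10]). For $1\le m<n$, it gives an $m\times n$ matrix whose null vectors satisfy
$$\|w\|_2\le C_0\sqrt{\frac{1+\log(n/m)}{m}}\;\|w\|_1.$$
So there is a matrix $A'$ with $N-5K$ columns and $O(K\log(N/K))$ rows whose nonzero null vectors satisfy $\|w\|_1>(2\sqrt K+2)\|w\|_2$. If the required number of rows is at least $N-5K$, we take the identity.

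Let $A=\operatorname{diag}(A_v,A')$. Its null vectors are $(sv,w)$ with $A'w=0$. The interval (13) lies in $[0,2]$, so (5) shows that all nonzero null vectors are $\alpha$-safe whenever $(v,0)$ is. Thus $W(A)$ is the interval (13). □

In particular, for every finite list of weights there is a matrix on which all listed weights fail and some other weight succeeds.

### 4.2. Completion of the Proof of Theorem 4

*Weights $0\le\alpha\le\alpha_K$.* For $0<\theta\le1$, the vector $(\mathbf 1_{2K},\theta)$ has $D=-\theta$, so it is $\alpha$-safe. It has $t_j>\gamma$. If it is $\beta$-safe, (C3) gives $\beta\sqrt{1+\gamma^2}<2+\theta$. Letting $\theta\to0$ yields $\mathcal D(\alpha)\subseteq[0,\alpha_K]$.

*Weights $0<\alpha\le1$.* The sets $(l,2-l]$ of Theorem 6, with $l\uparrow\alpha$, give $\mathcal D(\alpha)\subseteq[\alpha,2-\alpha]$.

*Weights $1<\alpha<\alpha_K$.* Theorem 6 with $l\uparrow\alpha$ and $u\downarrow\alpha$ gives $\mathcal D(\alpha)=\{\alpha\}$.

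*Weights $\alpha_K\le\alpha\le2$.* Theorem 6 realizes $(2-\alpha,\alpha]$. This excludes larger weights and settles $\alpha=2$. For $\alpha<2$ and $0\le l<L(\alpha)$, use (13) with
$$g=\gamma-\frac l{2-\gamma l},\qquad d=lg.$$
Here $g>0$ because $l<1/\sqrt K=2\gamma/(1+\gamma^2)$. The endpoints are $l$ and $U=\sqrt{\phi(l)}>\alpha$. Letting $l\uparrow L(\alpha)$ excludes all weights below $L(\alpha)$.

*Weights $\alpha>2$.* Given $\beta>\alpha$, choose $\theta$ with $\alpha<1+\theta<\beta$, and put $v=(1,\frac\theta n\mathbf 1_n)$. By (4) and (5), every $K$-sparse $x$ satisfies
$$f_\alpha(x+v)-f_\alpha(x)\ge1+\theta-\alpha-(2\sqrt K+\alpha)\theta/\sqrt n.$$
So $v$ is $\alpha$-safe for large $n$. It is not $\beta$-safe, because $f_\beta(v)<0=f_\beta(0)$. □

## 5. The Influence of Conditioning on the Choice of λ and τ

The *restricted condition number* $\kappa(A)$ is the ratio of the maximum to the minimum of $\|Ax\|_2^2$ over $2K$-sparse unit vectors. It is at most $(1+\delta_{2K})/(1-\delta_{2K})$ when $\delta_{2K}<1$.

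**Theorem 7.** *Let $K\ge5$.*

*(a) If $\kappa(A)\le\sqrt K/6$, then $W(A)$ is empty or contains $1$. Moreover, for $2\gamma^2\le\alpha\le1$, we then have $\alpha\in W(A)$ if and only if $2-\alpha\in W(A)$.*

*(b) There is a matrix with $\kappa(A)\le13\sqrt K$ such that $3/2\in W(A)$ and $W(A)\cap[0,1]=\emptyset$.*

*Proof.* (a) We first show that every nonzero null vector with $D\ge0$ has $g>c$. Since $\kappa(A)$ is finite, $c>0$. Normalize $c=1$ and suppose $g\le1$. Put $s=\sum_{i>2K}v_i$ and $\theta=v_{2K+1}$. Since $\sum_{i\le2K}|v_i-1|=D+s$,
$$H^2-B^2=D+\sum_iv_i|v_i-1|\ge\theta s+(1-\theta)s=s.$$
Thus $s\le g(H+B)\le2H$.

Split $v$ into consecutive blocks of length $2K$. The first has Euclidean norm at least $H$, and the second has norm at most $\sqrt s$. Each later block has norm at most the $\ell_1$ norm of its predecessor divided by $\sqrt{2K}$. From $Av=0$ we get
$$H\le\sqrt{\kappa(A)}\,\bigl(\sqrt{2H}+2H/\sqrt{2K}\bigr).$$
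As $H\ge\sqrt K$, this gives
$$\kappa(A)\ge\frac{\sqrt K}{2(1+K^{-1/4})^2}>\frac{\sqrt K}6,$$
a contradiction.

Now let $0<\alpha\le1$ and $2-\alpha\in W(A)$. Null vectors with $D<0$ are $\alpha$-safe by Corollary 3. For the others, $D\le\alpha c<\alpha g$, and (C3) survives the decrease of the weight. Hence $\alpha\in W(A)$, and then $1\in W(A)$ by the interval property. The remaining implications follow from Theorem 4.

(b) Let $n=\lfloor2\sqrt K\rfloor-1$ and $v=(\mathbf 1_{2K-n},\frac12\mathbf 1_{2n-1})$. Then $D=1/2$ and $B^2=K-n/2-1/4$. The bounds $2\sqrt K-2<n\le2\sqrt K-1$ give $1/3<g\le1/2$, so $t_j=\gamma-g<0$. By Theorem 2,
$$W(A_v)=\Bigl(\frac1{2g},\frac32\Bigr].$$
Since $\|A_vx\|_2^2=\|x\|_2^2-\langle x,v\rangle^2/\|v\|_2^2$,
$$\kappa(A_v)\le\frac{\|v\|_2^2}{\sum_{i>2K}v_i^2}\le\frac{8K}{n-1}<\frac{8K}{2\sqrt K-3}\le13\sqrt K.\qquad\square$$

*Example 8.* Let $K=5$, and let $A$ be an $11\times12$ matrix with null space spanned by
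$$(2,2,2,2,2,2,2,1,1,1,1,1).$$
Then $W(A)=(1.1539\ldots,\,1.5]$. Every weight in $[0,1]$ fails on some $5$-sparse signal, while $\|x\|_1-\frac32\|x\|_2$ recovers them all.

*Example 9.* Several experiments in [1] use $K=20$ and $\alpha=0.1$. Here $\alpha_{20}\approx1.9873$ and $\mathcal D(0.1)=[0.1,1.9]$. Every weight in $(0.1,1.9]$ therefore gives uniform recovery on a strictly larger class of matrices than $0.1$ does.

## 6. Concluding Remarks

For $K\ge5$, joint regularization keeps every uniform exact recovery guarantee of $\ell_1$ minimization precisely when $\tau/\lambda\le\alpha_K$. The undominated ratios are precisely $1/\alpha_K<\lambda/\tau\le1$. A weight above one can improve on $\alpha=1$ only when the restricted condition number is at least of order $\sqrt K$, which is consistent with the proposal in [9].

For $0<\alpha<2\gamma^2$, we have located the right endpoint of $\mathcal D(\alpha)$ only to within $2\gamma^2<1/K$. The sparsities $K\le4$ are not treated, and we make no claim that a particular algorithm finds the global minimizer.

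## Appendix

*Proof of Sufficiency in Theorem 2.* Assume (C1)–(C3) and normalize $c=1$. For a $K$-sparse $x$, put
$$\Delta_1=\|x+v\|_1-\|x\|_1,\qquad\Delta_2=\|x+v\|_2-\|x\|_2.$$
We must show $\Delta_1>\alpha\Delta_2$.

**Setup.** Choose $S\supseteq\operatorname{supp}x$ with $|S|=K$. Let $Q=\{i:x_i<0\}$ and $P=S\setminus Q$. Define $m_i=\min\{v_i,|x_i|\}$ on $Q$ and $m_i=0$ elsewhere, and put $z=v-m$. Then
$$x=-m-q+p,\qquad x+v=z-q+p,$$
where $p\ge0$ is supported on $P$, and $q\ge0$ is supported on $\{i\in Q:z_i=0\}$.

Choose a bijection $k\mapsto k'$ from $\{1,\dots,K\}$ to $S$ such that $k'=k$ whenever $k\in S$. Otherwise $k'>K$. Put
$$\eta_k=v_k-m_{k'}\ge0,\qquad\eta=\sum_{k\le K}\eta_k.$$
If $k'\in P$, then $\eta_k=v_k\ge1$. Coordinatewise computation gives

$$\Delta_1=\sum_i(v_i-2m_i)=2\eta-D. \tag{A.1}$$

For $\alpha=0$, this is positive by (C1). Assume from now on that $\alpha>0$. Set
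$$r=\|m\|_2,\quad Z=\|z_{P^c}\|_2,\quad V=\|v_P\|_2,\quad T=Z-r,\quad E=\sqrt{V^2+T_+^2}.$$
For $\xi=(r,\|q\|_2,\|p\|_2)$ and $\zeta=(T_+,0,V)$, we have $\|x\|_2\ge\|\xi\|_2$ and $\|x+v\|_2\le\|\xi+\zeta\|_2$. Hence

$$\Delta_2\le E,\quad\text{with strict inequality if }T\le0,\ V>0,\ r>0. \tag{A.2}$$

Up to order and zeros, $z_{P^c}$ is obtained from the tail $b$ by the following changes, one for each $k\le K$.

1. If $k'=k\in Q$, add an entry $\eta_k$.
2. If $k'>K$ and $k'\in Q$, raise the entry $v_{k'}$ to $v_k$ and add an entry $v_{k'}-m_{k'}$.
3. If $k'>K$ and $k'\in P$, raise the entry $v_{k'}$ to $v_k$.
4. If $k'=k\in P$, change nothing.

The $\ell_1$ size of the change is $\eta_k$ when $k'\in Q$, and $v_k-v_{k'}$ when $k'\in P$.

**Case A: $D<0$ or $\eta\ge1$.** By (A.1) and (C2), $\Delta_1>0$ and $\Delta_1\ge\alpha\eta$. Suppose, for a contradiction, that $\Delta_1\le\alpha\Delta_2$. Then

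$$E\ge\Delta_2\ge\max\{\eta,\Delta_1/2\}>0. \tag{A.3}$$

*Step 1: $T>0$.* Otherwise
$$0<E=V\le\Bigl(\sum_{k'\in P}\eta_k^2\Bigr)^{1/2}\le\eta\le E.$$
Equality forces $|P|=1$ and $\eta_k=0$ for $k'\in Q$, so $r>0$. Then (A.2) gives $\Delta_2<\eta$, contrary to (A.3).

*Step 2: a quadratic inequality.* Put
$$X_k=v_k-\max\{m_{k'},1\}\ge0,\qquad X=\sum_{k\le K}X_k,\qquad Y=\sum_{i\in Q}(1-m_i)_+.$$
Then $\eta=|P|+X+Y$. By (A.1),
$$E^2+2rT-\Delta_1=\|z\|_2^2-\|m\|_2^2-\Delta_1=\sum_i(v_i-1)(v_i-2m_i).$$
We bound each term of the last sum.

- If $k\le K$ and $m_{k'}\le1$, the term is at most $(v_k-1)v_k=X_k^2+X_k$.
- If $k\le K$ and $m_{k'}>1$, then $k'=k$. The term equals $X_k^2-X_k-m_k(m_k-1)\le X_k^2$.
- If $i>K$ and $i\notin Q$, the term is nonpositive.
- If $i>K$ and $i\in Q$, the term is $(1-v_i)(2m_i-v_i)\le(1-m_i)m_i\le1-m_i$.

Since $\Delta_1\le2E$, we obtain

$$E^2+2rT\le2E+X^2+X+Y. \tag{A.4}$$

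*Step 3: $|P|=1$ and $T\le E/2$.* If $P=\emptyset$, then $E=T\ge X+Y$, so $X^2\le T(T-Y)$. Now (A.4) gives $2r+Y\le3$. But $r\ge\|m\|_1/\sqrt K\ge(K-Y)/\sqrt K$, so $2r+Y\ge2\sqrt K>3$. Thus $P\ne\emptyset$.

Put $Y'=Y+|P|-1$. Since $E-1\ge X+Y'\ge0$, (A.4) gives

$$2rT\le1+Y-Y'^2+X(1-2Y'). \tag{A.5}$$

The right side is negative if $Y'\ge2$, so $Y'<2$. As $|Q|\le K-1$ and $\|m\|_1\ge|Q|-Y=K-1-Y'$,
$$r>\frac{K-3}{\sqrt{K-1}}\ge1.$$
If $|P|\ge2$, then $Y'\ge1+Y$ and the right side of (A.5) is nonpositive, which is impossible. Hence $|P|=1$, and (A.5) yields $2T\le1+Y+X=\eta\le E$.

*Step 4: reduction to (C3).* Write $P=\{j'\}$ and $\tilde\eta=\eta-v_j=\sum_{k\ne j}\eta_k$. Then $V=v_{j'}\le v_j$. The triangle inequality and the list of changes give
$$r\ge H_j-\tilde\eta,\qquad Z\le B+\tilde\eta+(v_j-V).$$
So $T\le t_j+2\tilde\eta+(v_j-V)$.

Write $V=E\cos\theta$ and $T=E\sin\theta$. By Steps 1 and 3, $0<\sin\theta\le1/2<\cos\theta<1$. Therefore
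$$E=V\cos\theta+T\sin\theta\le v_j\cos\theta+t_j\sin\theta+\tilde\eta.$$
If $t_j\le0$, then $E<v_j+\tilde\eta=\eta$, contrary to (A.3). If $t_j>0$, then (C3) gives
$$\alpha\Delta_2\le\alpha E\le\alpha\sqrt{v_j^2+t_j^2}+2\tilde\eta<2v_j-D+2\tilde\eta=\Delta_1.$$
This contradiction finishes Case A.

**Case B: $D\ge0$ and $\eta<1$.** Now $P=\emptyset$, and $g>0$ by (C1). Put $s=1-\eta>0$. Every $i\in S$ has $m_i\ge s$.

**Lemma A.1.** *In Case B, $T\le\eta-sg$.*

*Proof.* We have $r\ge H-\eta$ and $Z\le B+\eta$. Thus $T\le2\eta-g$, which suffices if $g\ge1$.

Suppose $g<1$. Put $u=v_1\ge1$ and $\omega=\min\{u+1,3\}$. By the Cauchy–Schwarz inequality,
$$Hr\ge\sum_{k\le K}v_km_{k'}\ge H^2-u\eta.$$
A change of type 1 increases the squared norm of the tail by $\eta_k^2\le\omega\eta_k$. A change of type 2 increases it by
$$v_k^2+(v_{k'}-m_{k'})^2-v_{k'}^2\le v_k^2-m_{k'}^2=(v_k+m_{k'})\eta_k\le\omega\eta_k,$$
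because $m_{k'}\le1$ and $v_k=m_{k'}+\eta_k<2$. Hence $Z^2\le B^2+\omega\eta$, and
$$T\le-g+\eta\Bigl(\frac uH+\frac\omega{2B}\Bigr).$$
It remains to prove

$$\frac uH+\frac\omega{2B}+B-H\le1. \tag{A.6}$$

Since $D\ge0$, we have $B^2\le\|a\|_1\le H^2-u(u-1)=:B_0^2$. Also $B>H-1\ge\sqrt5-1>\sqrt{3/2}$. The function $B+\omega/(2B)$ increases on this range, so we may replace $B$ by $B_0$ in (A.6). As $H-B_0\ge u(u-1)/(2H)$, it suffices to show

$$\frac{u(3-u)}{2H}+\frac\omega{2B_0}\le1,\qquad\text{given } H^2\ge u^2+4\text{ and }B_0^2\ge u+4. \tag{A.7}$$

For $u\ge2$, the left side is at most $1/\sqrt8+3/(2\sqrt6)<1$.

For $1\le u\le2$, the Cauchy–Schwarz inequality gives $H\ge(3u+8)/5$. The identity
$$3(u+2)^2(u+4)-32(u+1)^2=(u-2)^2(3u+4)$$
gives
$$\frac{u+1}{2\sqrt{u+4}}\le\frac{\sqrt6}{16}(u+2)\le\frac2{13}(u+2).$$
So (A.7) follows from
$$\frac{5u(3-u)}{2(3u+8)}+\frac{2(u+2)}{13}\le1.$$
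This is equivalent to $53u^2-173u+144\ge0$, which holds because the discriminant is $-599$. □

By Lemma A.1, (C1), and the inequality $\alpha\le2-D$ from (C2),
$$\alpha T\le\alpha\eta-s\alpha g<(2-D)\eta-sD=\Delta_1.$$
The inequality $D\le\alpha$ from (C2) gives $\Delta_1\ge\alpha\eta-\alpha=-\alpha s$. Thus $d=\Delta_1/\alpha$ satisfies $Z<r+d$ and $d\ge-s$.

With $\nu=\|q\|_2$, we have
$$\|x+v\|_2^2=Z^2+\nu^2,\qquad\|x\|_2^2\ge r^2+2s\nu+\nu^2.$$
If $d\ge0$, then
$$\|x+v\|_2<\sqrt{(r+d)^2+\nu^2}\le\|x\|_2+d.$$
If $d<0$, then $\|x+v\|_2\le Z+\nu$ gives
$$(\|x+v\|_2+|d|)^2\le(Z+|d|)^2+2|d|\nu+\nu^2<\|x\|_2^2.$$
In both cases $\Delta_2<d$, that is, $\alpha\Delta_2<\Delta_1$. □
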